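# SUPERPOLYNOMIAL FLUCTUATIONS OF ITERATIVE METHODS FOR NONEXPANSIVE MAPPINGS IN A 2-UNIFORMLY SMOOTH RENORMING OF HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A 2-uniformly smooth norm, arbitrarily close to the Hilbert norm, is constructed with the following property. Take any method that depends continuously on a nonexpansive mapping and always converges strongly to the solution of the viscosity variational inequality. Then, for some nonexpansive mapping, it makes at least $\exp(c\log^2(1/\varepsilon))$ fluctuations of size $\varepsilon$ for all small $\varepsilon$. Under the usual parameter conditions, this covers the methods of Browder, Halpern, Moudafi, Tian, and Razani and Yazdi. For the first two methods, a slightly smaller superpolynomial bound holds in a space which is also uniformly convex. Finally, among mappings whose Browder curves obey a uniform polynomial bound, $\log^2(1/\varepsilon)$ is the exact worst-case order of the logarithm of the number of fluctuations of a viscosity curve.

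**KEYWORDS:** Nonexpansive mapping; Viscosity approximation; Uniformly smooth Banach space; Fluctuation; Metastability.

## 1. INTRODUCTION

Let $X$ be a real smooth Banach space with duality mapping $J$. A mapping $S:X\to X$ is nonexpansive when it has Lipschitz constant at most one, and $Fix(S)$ stands for its set of fixed points, assumed nonempty. A contraction with coefficient $\alpha\in(0,1)$ is a mapping with Lipschitz constant at most $\alpha$.

Browder [3] and Halpern [7] proved that, in a Hilbert space, the curve $z_t=z_t(u)$ defined by

$$z_t=tu+(1-t)Sz_t,\quad 0<t<1,\tag{1.1}$$

converges strongly as $t\to0$. Reich [17] extended this to uniformly smooth spaces. Moudafi [14] replaced the anchor $u$ by a contraction $f$, which gives

$$x_t=tf(x_t)+(1-t)Sx_t,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n.\tag{1.2}$$

For constant $f$, the second scheme is Halpern's iteration. Xu [20] showed that in a uniformly smooth space, for suitable $\{\alpha_n\}$, both schemes converge strongly to the point $q\in Fix(S)$ with

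$$\langle (I-f)q,J(q-z)\rangle\le0\quad\text{for all }z\in Fix(S).\tag{1.3}$$

Tian [19] merged the viscosity method with the hybrid steepest descent method of Yamada [21]. Razani and Yazdi [16] then proved, in Hilbert spaces, the strong convergence of

$$\begin{cases}y_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)S_nx_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nS_ny_n.\end{cases}\tag{1.4}$$

Here $F$ is Lipschitzian and strongly monotone, and the nonexpansive mappings $S_n$ have summable increments on bounded sets, as in [1].

Theorems of this kind have no computable rate of convergence in general [15]. One asks instead how often the iterates can move. Let $\mathrm{Fl}_\varepsilon(x_n)$, the number of *$\varepsilon$-fluctuations*, be the supremum of all $N$ for which there are indices

$$i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N\quad\text{with}\quad\|x_{i_l}-x_{j_l}\|\ge\varepsilon\ \text{ for all }l.$$

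The definition for curves is the same. Finite $p$-variation implies $\mathrm{Fl}_\varepsilon=O(\varepsilon^{-p})$. A related notion is a *rate of metastability*. Given $\varepsilon$ and $g:\mathbb N\to\mathbb N$, it bounds some $n$ such that $\|x_i-x_j\|<\varepsilon$ for all $i,j\in[n,g(n)]$.

In a Hilbert space, Halpern's argument gives $\mathrm{Fl}_\varepsilon(z_t)=O(\varepsilon^{-2})$, and Kohlenbach [8] obtained a rate of metastability which iterates $g$ only $O(\varepsilon^{-2})$ times. Rates for related methods in Hilbert and CAT(0) spaces appear in [4, 6, 9, 12]. Avigad and Rute [2] proved polynomial fluctuation bounds for ergodic averages of linear nonexpansive operators in $p$-uniformly convex spaces. For Reich's theorem, Kohlenbach and Sipoş [11] found a far more complicated rate, valid in spaces which are both uniformly convex and uniformly smooth. Kohlenbach and Pinto [10], analysing an argument of Suzuki [18], converted rates for (1.1) into rates for (1.2) by nesting them about $\log(1/\varepsilon)$ times.

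Two questions arise. Do the polynomial bounds pass from Hilbert spaces to 2-uniformly smooth spaces, as the convergence theorems do? Is the logarithmic nesting needed there?

In this paper, we answer the first question negatively and the second affirmatively.

- Theorem 3.1 constructs a 2-uniformly smooth space, almost isometric to a Hilbert space, in which every continuous, strongly convergent method for (1.3) has $\mathrm{Fl}_\varepsilon\ge\exp(c\log^2(1/\varepsilon))$ for some $S$ and all small $\varepsilon$.
- Theorem 3.4 gives a uniformly convex example for the methods of Browder and Halpern, with a loss of $(\log\log(1/\varepsilon))^2$ in the exponent.
- Theorem 3.5 shows that passing from anchors to contractions can raise a quadratic bound to $\exp(c\log^2(1/\varepsilon))$, and that this is the worst possible loss, up to the value of $c$.

The mapping $S$ is the limit of a family with summable increments, of the kind used in [1, 16]. The solutions of (1.3) for this family run through the states of a counter with about $\log(1/\varepsilon)$ digits, each taking polynomially many values. Flat pieces of the unit sphere allow the lower digits to be reset without destroying nonexpansiveness. The use of a convex body with flat pieces adapted to given constraint directions comes from the work of Dupuis and Ishii [5] on the Skorokhod problem.

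## 2. PRELIMINARIES

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. If $X=(H,\|\cdot\|)$ is a smooth renorming, we identify $X^*$ with $H$, so that $J$ is the gradient of $\frac12\|\cdot\|^2$. For $0<\sigma\le1$, we call $X$ *$\sigma$-Hilbertian* if, for all $x,y$,

$$\frac{|x|^2}{1+\sigma}\le\|x\|^2\le|x|^2,\qquad\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+|y|^2.\tag{2.1}$$

Such a space is 2-uniformly smooth, since

$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2(1+\sigma)\|y\|^2.$$

In particular, $J$ is uniformly continuous on bounded sets. If $T$ is nonexpansive and $T\xi=\xi$, then

$$\langle x-Tx,J(x-\xi)\rangle\ge0\quad\text{for all }x.\tag{2.2}$$

The following facts are needed in Section 3.

**Lemma 2.1.** [1] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nv_n+r_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup v_n\le0$, $r_n\ge0$ and $\sum r_n<\infty$. Then $a_n\to0$.*

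**Lemma 2.2.** *Let $\Theta:H\to[0,\infty)$ be convex, with $\Theta(t\ell)=t^2\Theta(\ell)$ for $t\in\mathbb R$ and $2\Theta(\ell)\le\sigma|\ell|^2$. Then*

$$\tfrac12\|x\|^2=\sup_{\ell\in H}\left\{\langle x,\ell\rangle-\tfrac12|\ell|^2-\Theta(\ell)\right\}$$

*defines a $\sigma$-Hilbertian norm, and $Jx$ is the minimizer of $\ell\mapsto\frac12|\ell-x|^2+\Theta(\ell)$.*

*Proof.* The supremum is convex, even and 2-homogeneous, and it lies between $|x|^2/(2+2\sigma)$ and $|x|^2/2$. So it is half the square of a norm. By Moreau's theorem [13], its gradient is the proximal mapping of $\Theta$, which is nonexpansive for $|\cdot|$. Integrating the gradient from $x$ to $x+y$ gives the second inequality in (2.1). □

Let $X$ be $\sigma$-Hilbertian. A pair $(\nu,\omega)$, consisting of a nonzero vector and a seminorm, is called *flat* if

$$\langle\nu,x\rangle\le\omega(x)\ \Longrightarrow\ \langle\nu,Jx\rangle\le0.\tag{2.3}$$

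Since $J$ is odd, it follows that $\langle\nu,x\rangle\ge-\omega(x)$ implies $\langle\nu,Jx\rangle\ge0$. A pair stays flat when $\omega$ is replaced by a smaller seminorm. We write $a^-=\max\{-a,0\}$.

**Lemma 2.3.** *Let $P$ be a finite nonempty set of flat pairs and let $\xi\in X$. For $\pi=(\nu,\omega)\in P$, put $\chi_\pi(x)=\langle\nu,x-\xi\rangle+\omega(x-\xi)$, and define*

$$Tx=x+\frac1{\#P}\sum_{\pi=(\nu,\omega)\in P}\frac{\chi_\pi(x)^-}{|\nu|^2+\omega(\nu)}\,\nu.\tag{2.4}$$

*Then:*

(I) *$T$ is nonexpansive;*

(II) *$Tx=x$ if $\chi_\pi(x)\ge0$ for all $\pi\in P$;*

(III) *if $\langle x-Tx,J(x-\xi)\rangle=0$, then $\langle\nu,J(x-\xi)\rangle\ge0$ for all $(\nu,\omega)\in P$.*

*Proof.* (I) By averaging, it suffices to treat a single pair. Take $x,x'$, put $d=x-x'$ and $h=\chi(x)^--\chi(x')^-$. The case $h=0$ is trivial, and by symmetry we may assume $h>0$. Then

$$\langle\nu,d\rangle-\omega(d)\le\chi(x)-\chi(x')\le-h.$$

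Put $s_0=h/(|\nu|^2+\omega(\nu))$. For $0\le s\le s_0$,

$$\langle\nu,d+s\nu\rangle-\omega(d+s\nu)\le-h+s(|\nu|^2+\omega(\nu))\le0.$$

By (2.3), the derivative $\langle\nu,J(d+s\nu)\rangle$ of $\frac12\|d+s\nu\|^2$ is nonpositive on $[0,s_0]$. Hence $\|Tx-Tx'\|=\|d+s_0\nu\|\le\|d\|$.

(II) This is immediate from (2.4).

(III) If $\chi_\pi(x)\ge0$, the conclusion follows from flatness. If $\chi_\pi(x)<0$, then $\langle\nu,J(x-\xi)\rangle\le0$ by (2.3). Thus all the products $\chi_\pi(x)^-\langle\nu,J(x-\xi)\rangle$ are nonpositive. A positive combination of them is zero, so each is zero. □

**Theorem 2.4.** [17], [20, Theorem 4.1] *Let $X$ be uniformly smooth, $f:X\to X$ a contraction and $S:X\to X$ nonexpansive with $Fix(S)\ne\emptyset$. Then (1.3) has a unique solution $q(S)\in Fix(S)$, and the curve $x_t$ in (1.2) converges strongly to $q(S)$ as $t\to0$.*

A *method for $f$* assigns a sequence $\{x_n(S)\}\subset X$ to each nonexpansive $S:X\to X$ having a fixed point, subject to two conditions:

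(M1) for each $n$, $x_n(S')\to x_n(S)$ whenever $S'\to S$ uniformly on bounded sets;

(M2) $x_n(S)\to q(S)$ as $n\to\infty$.

For example, the points $x_{1/(n+1)}$ of the curve in (1.2) form a method. Condition (M2) is Theorem 2.4, and (M1) follows from

$$\|x_t(S')-x_t(S)\|\le\frac{\|S'x_t(S)-Sx_t(S)\|}{t(1-\alpha)}.$$

**Lemma 2.5.** *Fix a method for $f$, nonexpansive mappings $U_1,U_2,\dots$ with $U_i0=0$, numbers $\varepsilon_i>0$ and a function $\psi:\mathbb N\to\mathbb N$. There are $\lambda_i\in(0,2^{-i}]$ and $n_1<n_2<\cdots$ with $n_{i+1}\ge\psi(n_i)$ such that the nonexpansive mappings*

$$S_i=I+\sum_{l\le i}\lambda_l(U_l-I),\qquad S=\lim_{i\to\infty}S_i\tag{2.5}$$

*satisfy $\|x_{n_i}(S)-q(S_i)\|\le\varepsilon_i$ for all $i$.*

*Proof.* We arrange by induction on $i$ that

$$\|x_{n_l}(S_i)-q(S_l)\|<\varepsilon_l\quad\text{for all }l\le i.$$

Take $\lambda_1=1/2$ and choose $n_1$ by (M2). Since $\|U_lx-x\|\le2\|x\|$, condition (M1) shows that the inequalities already obtained remain true for $S_{i+1}$ when $\lambda_{i+1}$ is small. Then (M2) provides an arbitrarily large $n_{i+1}$. Finally, $S_i\to S$ uniformly on bounded sets, so (M1) allows us to let $i\to\infty$. □

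## 3. MAIN RESULTS

We begin with the lower bound that holds for all methods.

**Theorem 3.1.** *Let $0<\sigma\le1$. There are a separable $\sigma$-Hilbertian space $X$ and a constant $c=c(\sigma)>0$ with the following property. For every contraction $f:X\to X$ and every method for $f$, there is a nonexpansive $S:X\to X$ with $Fix(S)\neq\emptyset$ such that*

$$\mathrm{Fl}_\varepsilon(x_n(S))\ge\exp\big(c\log^2(1/\varepsilon)\big)\quad\text{for all sufficiently small }\varepsilon>0.\tag{3.1}$$

*In particular, the strongly convergent sequence $\{x_n(S)\}$ has infinite $p$-variation for every $p<\infty$.*

*Proof.* The proof has six steps. In the first four, $k\ge1$ is fixed and $m=2^k$.

**Step 1. A norm that decreases along the constraint directions.** Let $V$ be the space of pairs $z=(v,y)\in\mathbb R^m\times\mathbb R^{m\times m}$, with the Euclidean norm

$$|z|^2=\frac1{m^2}\sum_{a,b=1}^m(2v_a^2+y_{ab}^2).$$

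Define a second norm by

$$\varphi(z)=|z|+\frac1{m^2}\sum_{a,b=1}^m\big(6|v_a|+3|y_{ab}|+2|y_{ab}-v_a|\big).$$

The Cauchy–Schwarz inequality gives $|z|\le\varphi(z)\le9|z|$. Let $\mathcal N\subset V$ consist of the vectors representing the functionals $z\mapsto y_{ab}$ and $z\mapsto y_{ab}-v_a$. We claim that, for $\nu\in\mathcal N$,

$$\langle\nu,z\rangle>0\ \Longrightarrow\ \varphi(z-h\nu)\le\varphi(z)-h\quad\text{for all small }h>0.\tag{3.2}$$

Since $|z-h\nu|\le|z|$ for small $h$, only the sum in $\varphi$ has to be examined.

Suppose that $\langle\nu,z\rangle=y_{ab}>0$. Subtracting $h\nu$ lowers $y_{ab}$ by $m^2h$. The sum therefore changes by at most $-3h+2h=-h$.

Suppose that $\langle\nu,z\rangle=y_{ab}-v_a>0$. Subtracting $h\nu$ lowers $y_{ab}$ by $m^2h$ and raises $v_a$ by $mh/2$. Each of the terms $6|v_a|/m$ and $3|y_{ab}|/m^2$ changes by $\pm3h$. At least one of them decreases, because $y_{ab}>0$ or $v_a<0$. The term $2|y_{ab}-v_a|/m^2$ decreases by at least $2h$. The terms $2|y_{ad}-v_a|/m^2$ with $d\ne b$ increase by at most $h$ in total. This proves (3.2).

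**Step 2. A space with flat pairs.** Let $H_k$ be the orthogonal sum of $2k$ copies of $V$, which we call *slots*. Put $\theta=\sigma/243$ and

$$\Theta_k(\ell)=\frac\theta2\sum_{i,j=1}^{2k}2^{-|i-j|}\varphi(\ell_i)\varphi(\ell_j).$$

The matrix $(2^{-|i-j|})$ is positive definite, as its entries are Fourier coefficients of a Poisson kernel. Its entries are positive and its row sums are at most $3$. So its quadratic form is convex, and nondecreasing in each variable on the positive orthant. Hence $\Theta_k$ is convex and $2\Theta_k(\ell)\le\sigma|\ell|^2$. We give $H_k$ the norm of Lemma 2.2.

Define the seminorms

$$\omega_j(x)=\frac\theta2\max_i2^{-|i-j|}|x_i|.$$

We claim that $(\nu,\omega_j)$ is flat whenever $\nu\in\mathcal N$ is placed in slot $j$.

Let $\ell=Jx$ and $B_j=\sum_i2^{-|i-j|}\varphi(\ell_i)$. Recall that $\ell$ minimizes $\frac12|\ell-x|^2+\Theta_k(\ell)$. Adding $h(x_i-\ell_i)$ to $\ell_i$ and letting $h\downarrow0$ gives $|x_i-\ell_i|\le9\theta B_i$. Consequently,

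$$|x_i|\le2B_i\le2\cdot2^{|i-j|}B_j,$$

and so $\omega_j(x)\le\theta B_j$.

Now suppose that $\langle\nu,\ell\rangle>0$. Comparing $\ell$ with $\ell-h\nu$ and using (3.2), we obtain

$$0\le h\langle\nu,x-\ell\rangle-h\theta B_j+O(h^2).$$

Therefore $\langle\nu,x\rangle\ge\langle\nu,\ell\rangle+\theta B_j>\omega_j(x)$. This is the contrapositive of (2.3).

**Step 3. One digit of the counter.** Let $(w_{ab})$ be an $m\times m$ matrix of zeros and ones in which any two distinct columns differ in exactly $m/2$ places. A Sylvester–Hadamard matrix, with $-1$ replaced by $0$, has this property. For $1\le b\le m$, define $z^b=(v,y)\in V$ by

$$v_a=w_{ab},\qquad y_{ad}=\begin{cases}1,&d<b,\\0,&d\ge b.\end{cases}$$

Then

$$1\le|z^b-z^{b'}|\le2\quad\text{for }b\ne b'.\tag{3.3}$$

Let $\mathcal N_b\subset\mathcal N$ represent the functionals $y_{ad}$, for all $a,d$, and $y_{ab}-v_a$, for all $a$. For $\nu\in\mathcal N_b$,

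$$\langle\nu,z^{b'}-z^b\rangle\ge\begin{cases}0,&b'\ge b,\\-1,&b'<b.\end{cases}\tag{3.4}$$

Indeed, every coordinate is $0$ or $1$, and each $y_{ad}$ is nondecreasing in $b'$. Moreover, $y_{ab}$ equals $0$ for $b'\le b$ and $1$ for $b'>b$.

Let $e\in V$ have $v_a=-1/(4m)$ and $y_{ad}=1$ for all $a,d$, so that $|e|\le2$. We claim that, for every $b$,

$$\{z:|z-e|\le1/(8m^2)\}\subset\operatorname{cone}\mathcal N_b,\tag{3.5}$$

where $\operatorname{cone}$ denotes the set of nonnegative combinations. For $z=(v,y)$ and $z'=(v',y')$,

$$m^2\langle z,z'\rangle=\sum_a\Big[-2mv_a\,(y'_{ab}-v'_a)+(y_{ab}+2mv_a)\,y'_{ab}+\sum_{d\ne b}y_{ad}\,y'_{ad}\Big].$$

If $|z-e|\le1/(8m^2)$, every coordinate of $z-e$ has modulus at most $1/(8m)$. Thus $-2mv_a\in[\frac14,\frac34]$ and $y_{ad}\ge\frac78$. All coefficients in the display are then positive, which proves (3.5).

**Step 4. The counter.** Let $\alpha$ be the coefficient of $f$, and put

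$$\rho=\theta/4,\qquad\delta_k=(1-\alpha)2^{-3k-8},\qquad N_k=m^{2k}=2^{2k^2}.$$

List the words $(b_1,\dots,b_{2k})\in\{1,\dots,m\}^{2k}$ in lexicographic order. To the $r$-th word we attach a point of $H_k$ and a set of flat pairs:

$$\xi_r^k=\big(\delta_k\rho^j(z^{b_j}-z^m)\big)_{j=1}^{2k},\qquad P^k_r=\{(\nu,\omega_j):1\le j\le2k,\ \nu\in\mathcal N_{b_j}\text{ in slot }j\}.$$

By (3.3),

$$\xi^k_{N_k}=0,\qquad|\xi_r^k|\le\delta_k,\qquad|\xi_r^k-\xi_s^k|\ge\delta_k\rho^{2k}\quad(r\ne s).\tag{3.6}$$

We claim that

$$\langle\nu,\xi_s^k-\xi_r^k\rangle+\omega_j(\xi_s^k-\xi_r^k)\ge0\quad\text{for }s\ge r\text{ and }(\nu,\omega_j)\in P_r^k.\tag{3.7}$$

Let $s>r$, and let $i$ be the first position at which the two words differ. If $j\le i$, the inner product is nonnegative by (3.4). If $j>i$, it is at least $-\delta_k\rho^j$, while (3.3) gives

$$\omega_j(\xi_s^k-\xi_r^k)\ge2\rho\,2^{-(j-i)}\delta_k\rho^i\ge\delta_k\rho^j.$$

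This proves (3.7).

Let $T_r^k:H_k\to H_k$ be the mapping (2.4) for $P_r^k$ and $\xi_r^k$. By Lemma 2.3 and (3.7), it is nonexpansive and

$$T_r^k\xi_s^k=\xi_s^k\quad\text{for all }s\ge r.\tag{3.8}$$

In particular, $T_r^k0=0$. Let $K_r^k$ be the cone generated by the vectors $\nu$ occurring in $P_r^k$, and put $\mathbf e^k=2^{-k}(e,\dots,e)\in H_k$. By (3.5),

$$\{x\in H_k:|x-\mathbf e^k|\le2^{-3k-3}\}\subset K_r^k\quad\text{for all }r.\tag{3.9}$$

**Step 5. The solutions of the variational inequality run through the counters.** Let $X$ be the $\ell^2$-sum of the normed spaces $H_k$. It is $\sigma$-Hilbertian, it does not depend on $f$, and $J$ acts on each component separately. We write $x^k$ for the component of $x$ in $H_k$, and put $\mathbf e=(\mathbf e^k)_k\in X$.

The contraction $f+\mathbf e$ has a fixed point $p_f$. Moving the origin to $p_f$, and translating the method accordingly, we may assume that $f(0)=-\mathbf e$.

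Let $U_1x=(T_1^kx^k)_k$. Let $U_2,U_3,\dots$ list the mappings $T_r^k$ with $2\le r\le N_k$, ordered first by $k$ and then by $r$. Each is extended by the identity on the other components. Thus $T_r^k$ has the number

$$i(k,r)=r+\sum_{l<k}(N_l-1).$$

We use this formula also for $r=1$, so that $i(k+1,1)=i(k,N_k)$. Define $S_i$ by (2.5), with arbitrary $\lambda_i\in(0,2^{-i}]$. We claim that

$$q(S_{i(k,r)})^k=\xi_r^k\quad\text{for }k\ge1\text{ and }1\le r\le N_k.\tag{3.10}$$

Write $i=i(k,r)$ and $q=q(S_i)$. Put $s_l=N_l$ for $l<k$, $s_k=r$, and $s_l=1$ for $l>k$. On $H_l$, the mapping $I-S_i$ is a positive combination of the mappings $I-T_s^l$ with $s\le s_l$. By (3.8), all these $T_s^l$ fix the corresponding component of

$$\xi=(\xi^l_{s_l})_l=(0,\dots,0,\xi_r^k,\xi_1^{k+1},\xi_1^{k+2},\dots).\tag{3.11}$$

So $\xi\in Fix(S_i)$, and $\|\xi\|\le2\delta_k$ by (3.6).

Let $x\in Fix(S_i)$. Pair the $l$-th component of $x-S_ix=0$ with $J(x^l-\xi^l)$. By (2.2), every resulting term is nonnegative, so every term vanishes. Lemma 2.3(III), applied to $T^l_{s_l}$, gives

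$$\langle w,J(x^l-\xi^l)\rangle\ge0\quad\text{for all }l,\ w\in K^l_{s_l}\text{ and }x\in Fix(S_i).\tag{3.12}$$

In view of (3.9), it follows that $\langle\mathbf e,J(q-\xi)\rangle\ge0$. Combining this with (1.3) for $z=\xi$, we get

$$\|q-\xi\|^2\le\langle f(q)-f(0)-\xi,J(q-\xi)\rangle\le(\alpha\|q\|+\|\xi\|)\,\|q-\xi\|.$$

Hence $\|q\|\le2\|\xi\|/(1-\alpha)\le2^{-3k-6}$, and therefore

$$|q-f(q)-\mathbf e|\le2\|q-(f(q)-f(0))\|\le4\|q\|\le2^{-3k-4}.$$

By (3.9), the vector $w_0=(q-f(q))^k$ is an interior point of $K_r^k$.

Replace the $k$-th component of $q$ by $\xi_r^k$. The new point is fixed by $S_i$, since $S_i$ acts componentwise. Using it in (1.3) gives

$$\langle w_0,J(q^k-\xi_r^k)\rangle\le0.$$

By (3.12), the functional $J(q^k-\xi_r^k)$ is nonnegative on $K_r^k$. Being nonpositive at an interior point of that cone, it is zero. This proves (3.10).

**Step 6. Counting the fluctuations.** Put $\varepsilon_k=\delta_k\rho^{2k}/6$, a decreasing sequence. Choose $\lambda_i$, $n_i$ and $S$ by Lemma 2.5, with any $\psi$. Then $S0=0$.

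By (2.1), (3.6) and (3.10), the points $q(S_{i(k,r)})$, $1\le r\le N_k$, have mutual distances at least $3\varepsilon_k$. Since $i(k,r)\ge k$, the errors in Lemma 2.5 are at most $\varepsilon_k$. Thus

$$\|x_{n_{i(k,r)}}(S)-x_{n_{i(k,s)}}(S)\|\ge\varepsilon_k\quad\text{for }1\le r<s\le N_k.\tag{3.13}$$

Given a small $\varepsilon$, let $k$ be the largest integer with $\varepsilon_k\ge\varepsilon$. As $\varepsilon_k$ is a constant multiple of $(\rho^2/8)^k$, we have

$$k\ge\frac{\log(1/\varepsilon)}{2\log(8/\rho^2)}$$

once $\varepsilon$ is below a threshold depending only on $\sigma$ and $\alpha$. Consequently,

$$\mathrm{Fl}_\varepsilon(x_n(S))\ge N_k-1\ge2^{k^2}\ge\exp\big(c\log^2(1/\varepsilon)\big),\qquad c=\frac{\log2}{4\log^2(8/\rho^2)}.$$

This proves (3.1). □

Applying Theorem 3.1 to the scheme (1.4), we obtain the following.

**Corollary 3.2.** *Let $X$ be as in Theorem 3.1, $x_1\in X$, and $f$ a contraction with coefficient $\alpha$. Let $F:X\to X$ and $\mu,\gamma>0$ be such that $I-\mu F$ has Lipschitz constant at most $1-\tau$, where $\gamma\alpha<\tau\le1$. Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy:*

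(I) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(II) *$\sup\beta_n<1$ and $\sum|\beta_{n+1}-\beta_n|<\infty$;*

(III) *$\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$.*

*For every nonexpansive $S$ with a fixed point, the sequence (1.4) with $S_n=S$ converges strongly to the solution $q\in Fix(S)$ of*

$$\langle(\mu F-\gamma f)q,J(q-z)\rangle\le0\quad\text{for all }z\in Fix(S).$$

*For some such $S$, it satisfies (3.1).*

By (2.1), $I-\mu F$ is a contraction if $F$ is $\Lambda$-Lipschitzian and $\eta$-strongly accretive and $0<\mu<2\eta/((1+\sigma)\Lambda^2)$. Taking $\beta_n=0$ gives Tian's scheme. Taking also $F=I$ and $\mu=\gamma=\tau=1$ gives those of Moudafi and Halpern.

*Proof.* The mapping $\tilde f=I-\mu F+\gamma f$ is a contraction, and it suffices to show that (1.4) is a method for $\tilde f$. Condition (M1) follows by induction on $n$. For (M2), we adapt the arguments of [16, 20].

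Put $\kappa=\tau-\gamma\alpha$, $u=\tilde f(q)$ and $W_n=\alpha_n\gamma f+(I-\alpha_n\mu F)S$. Then $W_n$ has Lipschitz constant at most $1-\kappa\alpha_n$, and $W_nq=q+\alpha_n(u-q)$. Hence

$$\|x_{n+1}-q\|\le\|y_n-q\|\le(1-\kappa\alpha_n)\|x_n-q\|+\alpha_n\|u-q\|,$$

so both sequences are bounded. For some constant $M$,

$$\|x_{n+2}-x_{n+1}\|\le(1-\kappa\alpha_{n+1})\|x_{n+1}-x_n\|+M\big(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|\big).$$

Lemma 2.1 gives $x_{n+1}-x_n\to0$. Also $y_n-Sx_n\to0$, and

$$\|x_n-y_n\|\le\|x_n-x_{n+1}\|+\beta_n\big(\|x_n-y_n\|+\|Sx_n-y_n\|\big).$$

By (II), $x_n-y_n\to0$, and so $y_n-Sy_n\to0$.

By Theorem 2.4, $z_t=z_t(u)\to q$. Pairing $z_t-y_n=t(u-y_n)+(1-t)(Sz_t-y_n)$ with $J(z_t-y_n)$ yields

$$\langle u-z_t,J(y_n-z_t)\rangle\le t^{-1}\|y_n-Sy_n\|\,\|y_n-z_t\|.$$

Let $n\to\infty$ and then $t\to0$. The uniform continuity of $J$ gives $\limsup_n\langle u-q,J(y_n-q)\rangle\le0$. Finally,

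$$\|x_{n+1}-q\|^2\le\|y_n-q\|^2\le(1-\kappa\alpha_n)\|x_n-q\|^2+2\alpha_n\langle u-q,J(y_n-q)\rangle,$$

and Lemma 2.1 gives $x_n\to q$. □

Using the freedom in the choice of $\psi$, we also get a lower bound for metastability. Here $g^{(K)}$ denotes the $K$-th iterate of $g$.

**Corollary 3.3.** *Fix a contraction $f$ on the space $X$ of Theorem 3.1, a method for $f$, and a nondecreasing $\psi:\mathbb N\to\mathbb N$. There are a nonexpansive $S$ with $Sp_f=p_f$ and a nondecreasing $g\ge\psi$ such that the following holds for all $\varepsilon$ below a threshold depending only on $\sigma$ and $\alpha$. If $\|x_i(S)-x_j(S)\|<\varepsilon$ for all $i,j\in[n,g(n)]$, then*

$$n>g^{(K)}(1),\qquad K=\big\lceil\exp\big(c\log^2(1/\varepsilon)\big)\big\rceil.$$

*Proof.* Use $\psi$ in Step 6. Put $n_0=0$ and $g(n)=n_{i+1}$ for $n_{i-1}<n\le n_i$. Then $g\ge\psi$ and $g^{(K)}(1)=n_{K+1}$.

Take $k$ as in Step 6, so that $K\le2^{k^2}\le N_k-2$. Applying (3.13) to the counters $1,\dots,k$ gives

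$$\|x_{n_i}(S)-x_{n_{i+1}}(S)\|\ge\varepsilon\quad\text{for all }i\le K+1.$$

If $n\le n_{K+1}$, the interval $[n,g(n)]$ contains one of these pairs $n_i,n_{i+1}$. □

In particular, suppose a rate of metastability for the method has the form $(\psi_\varepsilon\circ g)^{(d(\varepsilon))}(1)$, with $\psi_\varepsilon$ nondecreasing, and is valid for all nonexpansive $S$ fixing $p_f$. Taking $\psi=\psi_\varepsilon$ shows that $2d(\varepsilon)>K$ for small $\varepsilon$. So $d$ cannot be polynomial in $1/\varepsilon$.

We next show that adding uniform convexity, as in [11], does not restore a polynomial bound.

**Theorem 3.4.** *Let $0<\sigma\le1$. Consider either the Browder points $x_n=z_{1/(n+1)}(u)$, or Halpern's iteration with $x_1=u$ and given coefficients satisfying (I) and (III) of Corollary 3.2. There are a uniformly convex $\sigma$-Hilbertian space $Y$, a point $u\in Y$, a nonexpansive $S:Y\to Y$ with $S0=0$, and $c'>0$ such that*

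$$\mathrm{Fl}_\varepsilon(x_n)\ge\exp\left(c'\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^2\right)\quad\text{for all sufficiently small }\varepsilon>0.$$

*Proof.* For each $k\ge2$, carry out the proof of Theorem 3.1 with $\sigma/k$ in place of $\sigma$, with $f\equiv-\mathbf e$ and $\alpha=1/2$. Neither the underlying Hilbert space nor $\mathbf e$ depends on $\sigma$. We obtain a norm $\|\cdot\|_k$ and a nonexpansive mapping $R_k$ fixing $0$. By (3.13), $N_k$ of the iterates for $R_k$ have mutual distances at least $\exp(-C_1k\log k)$, where $C_1$ depends only on $\sigma$.

By (M1), there is $\eta_k\in(0,1)$ such that replacing $R_k$ by $(1-\eta_k)R_k$ at most halves these distances. Define a new norm by

$$\|x\|_{(k)}^2=(1-\eta_k)\|x\|_k^2+\eta_k|x|^2.$$

It is $(\sigma/k)$-Hilbertian, and $\|x\|_k^2\le\|x\|_{(k)}^2\le(1+\eta_k)\|x\|_k^2$. Hence $(1-\eta_k)R_k$ is nonexpansive for it.

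Let $Y$ be the $\ell^2$-sum of these spaces, and put

$$u=(-2^{-k}\mathbf e)_k,\qquad Sx=\big(2^{-k}(1-\eta_k)R_k(2^kx^k)\big)_k.$$

Both schemes act componentwise. So, for some $C_2\ge1$ and every $k$, there are $2^{2k^2}$ iterates with mutual distances at least $\exp(-C_2k\log k)$. The choice

$$k=\left\lfloor\frac{\log(1/\varepsilon)}{C_2\log\log(1/\varepsilon)}\right\rfloor$$

gives the stated bound.

It remains to prove uniform convexity. Let $x,y$ lie in the unit ball of $Y$, with $\|x-y\|\ge t>0$. Put

$$D_k=2\|x^k\|_{(k)}^2+2\|y^k\|_{(k)}^2-\|x^k+y^k\|_{(k)}^2.$$

The parallelogram law and (2.1) give

$$D_k\ge\eta_k|x^k-y^k|^2,\qquad D_k\ge|x^k-y^k|^2-\frac2k\big(|x^k|^2+|y^k|^2\big).$$

Fix $k_0\ge32/t^2$. The components with $k\le k_0$, or those with $k>k_0$, contribute at least $t^2/2$ to $|x-y|^2$. Use the first estimate in the former case. In the latter case use the second, together with $|x|^2+|y|^2\le4$. In both cases,

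$$4-\|x+y\|^2\ge\sum_kD_k\ge\frac{t^2}4\min_{k\le k_0}\eta_k>0.\qquad\square$$

The last theorem determines the cost of replacing an anchor by a contraction. Part (I) is the argument of [10, 18], expressed in terms of fluctuations. Part (II) shows that its loss cannot be avoided.

**Theorem 3.5.** (I) *Let $C$ be a nonempty bounded closed convex subset of a Banach space, $S:C\to C$ nonexpansive and $f:C\to C$ a contraction. Suppose that, for some $B,p>0$,*

$$\mathrm{Fl}_\varepsilon(z_t(u))\le B\varepsilon^{-p}\quad\text{for all }u\in C\text{ and }0<\varepsilon\le1.$$

*Then there is $c_2$ such that the curve in (1.2) satisfies*

$$\mathrm{Fl}_\varepsilon(x_t)\le\exp\big(c_2\log^2(1/\varepsilon)\big)\quad\text{for }0<\varepsilon\le1/2.$$

(II) *Let $X$ be as in Theorem 3.1 and $0<\alpha<1$. There are a nonexpansive $S:X\to X$ with $S0=0$, an affine contraction $f$ with coefficient $\alpha$, and $c_1,c_2>0$ such that*

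$$\mathrm{Fl}_\varepsilon(z_t(u))\le8\|u\|^2\varepsilon^{-2}\quad\text{for all }u\in X\text{ and }\varepsilon>0,$$

*whereas, for all sufficiently small $\varepsilon$,*

$$\exp\big(c_1\log^2(1/\varepsilon)\big)\le\mathrm{Fl}_\varepsilon(x_t)\le\exp\big(c_2\log^2(1/\varepsilon)\big).$$

*Proof.* (I) The mapping $u\mapsto z_t(u)$ is nonexpansive, and $x_t=z_t(f(x_t))$. Thus, if $\alpha$ is the coefficient of $f$,

$$\|x_t-z_t(f(a))\|\le\alpha\|x_t-a\|\quad\text{for all }a\in C.\tag{3.14}$$

Put $D=\operatorname{diam}C$, $\eta=(1-\alpha)\varepsilon/5$ and $M=1+B\eta^{-p}$. Fix a finite ordered set of parameters $t$. We claim that, for each $l\ge0$, it splits into at most $M^l$ intervals, on each of which $x_t$ stays within $D\alpha^l+\eta/(1-\alpha)$ of some $a\in C$.

For $l=0$ this is clear. Given such an interval and its point $a$, start a new subinterval whenever $z_t(f(a))$ is at distance at least $\eta$ from its value at the start of the current one. This produces at most $M$ subintervals. Taking the starting values as the new points and using (3.14) proves the claim for $l+1$.

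Choose $l=O(\log(1/\varepsilon))$ with $D\alpha^l\le\varepsilon/5$. No interval then contains an $\varepsilon$-fluctuation. Hence $\mathrm{Fl}_\varepsilon(x_t)\le M^l$, which is the required bound.

(II) We place the digits of the counters in the odd slots and let $f$ copy them into the even slots. Let $\Pi$ set all odd slots to zero. Define $L$ on every $H_k$ by

$$(Lx)_{2j}=x_{2j-1},\qquad(Lx)_{2j-1}=0.$$

Then $L^2=0$, and $\|L\|\le2$ by (2.1). So

$$f(x)=\tfrac\alpha2Lx-\mathbf e',\qquad\mathbf e'=\mathbf e-\Pi\mathbf e,$$

is an affine contraction with coefficient $\alpha$.

We repeat Step 4 with words of length $k$ and with

$$\rho=\alpha\theta/8,\qquad\delta_k=2^{-3k-3},\qquad N_k=2^{k^2}.$$

For the $r$-th word, let $\zeta_r^k$ have $\delta_k\rho^j(z^{b_j}-z^m)$ in slot $2j-1$ and zero in the even slots. Put

$$\xi_r^k=\zeta_r^k+\tfrac\alpha2L\zeta_r^k,\qquad P_r^k=\{(\nu,\omega_{2j-1}\circ\Pi):1\le j\le k,\ \nu\in\mathcal N_{b_j}\text{ in slot }2j-1\}.$$

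These pairs are flat, because $\omega_{2j-1}\circ\Pi\le\omega_{2j-1}$. If the $r$-th and $s$-th words first differ at a position $i<j$, then slot $2i$ gives

$$\omega_{2j-1}\big(\Pi(\xi_s^k-\xi_r^k)\big)\ge\frac\theta2\,2^{-(2j-1-2i)}\,\frac\alpha2\,\delta_k\rho^i=4\rho\,4^{-(j-i)}\delta_k\rho^i\ge\delta_k\rho^j.$$

So the analogue of (3.7) holds, and hence so does (3.8).

Define $T_r^k$, $K_r^k$, $U_i$ and $S_i$ as before. For $i=i(k,r)$, the point $\xi$ in (3.11) again belongs to $Fix(S_i)$ and satisfies (3.12). Since $|\zeta^l_{s_l}|\le\delta_l$, the inclusion (3.5) gives

$$(\xi-f(\xi))^l=\zeta_{s_l}^l+(\mathbf e')^l\in K_{s_l}^l\quad\text{for all }l.$$

By (3.12), $\xi$ solves (1.3), so $q(S_i)=\xi$. Now apply Step 6 to the method $x_{1/(n+1)}$, with $\varepsilon_k=\delta_k\rho^k/6$. It yields a mapping $S$ for which $\mathrm{Fl}_{\varepsilon_k}(x_t)\ge2^{k^2}-1$ for every $k$. This proves the lower bound.

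Next, fix $u\in X$ and put $A=I-S$. By (2.4), $\Pi A=0$. Therefore the curve $z_t=z_t(u)$ stays in the affine subspace $\{x:\Pi x=\Pi u\}$. On this subspace the seminorm terms in all the functions $\chi_\pi$ are constant. So $A$ is there a nonnegative combination of mappings of the form

$$x\mapsto-(\langle\nu,x\rangle-\mathrm{const})^-\,\nu,$$

and is monotone for the inner product.

Halpern's Hilbert space argument [7] now applies. Write $t'=t/(1-t)$, so that $Az_t=-t'(z_t-u)$. For $s<t$, monotonicity gives

$$(t'-s')\langle z_t-u,z_s-z_t\rangle\ge s'|z_s-z_t|^2\ge0,$$

and hence

$$|z_s-z_t|^2\le|z_s-u|^2-|z_t-u|^2.$$

As $S0=0$, we have $\|z_t\|\le\|u\|$, and so $|z_t-u|^2\le8\|u\|^2$. Summing over the fluctuations gives $\mathrm{Fl}_\varepsilon(z_t)\le8\|u\|^2\varepsilon^{-2}$.

Finally, the closed ball about $0$ of radius $\|f(0)\|/(1-\alpha)$ is invariant under $S$ and $f$. Part (I), applied to this ball, gives the upper bound for $x_t$. □

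**Remark 3.6.** Two matters are not settled here. First, the order $\log^2(1/\varepsilon)$ is proved to be exact only under the hypothesis of Theorem 3.5(I). For arbitrary nonexpansive mappings on 2-uniformly smooth spaces, we have only the lower bound. Second, the spaces above are specially constructed, and Theorem 3.4 gives no modulus of convexity of power type. The results therefore do not decide whether polynomial bounds hold in $L^p$ for $1<p<\infty$, $p\neq2$.

## References

1. K. Aoyama, Y. Kimura, W. Takahashi, M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, Nonlinear Anal. 67 (2007), 2350–2360.
2. J. Avigad, J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, Ergodic Theory Dynam. Systems 35 (2015), 1009–1027.
3. F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967), 82–90.
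4. N. Dumitru, L. Leuştean, Rates of metastability for a generalization of the Halpern iteration, arXiv:2611.27798 (2026).
5. P. Dupuis, H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, Stochastics Stochastics Rep. 35 (1991), 31–62.
6. P. Firmino, L. Leuştean, Quantitative results on a generalized viscosity approximation method, arXiv:2512.09968 (2025).
7. B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.
8. U. Kohlenbach, On quantitative versions of theorems due to F.E. Browder and R. Wittmann, Adv. Math. 226 (2011), 2764–2795.
9. U. Kohlenbach, L. Leuştean, Effective metastability of Halpern iterates in CAT(0) spaces, Adv. Math. 231 (2012), 2526–2556.
10. U. Kohlenbach, P. Pinto, Quantitative translations for viscosity approximation methods in hyperbolic spaces, J. Math. Anal. Appl. 507 (2022), 125823.
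11. U. Kohlenbach, A. Sipoş, The finitary content of sunny nonexpansive retractions, Commun. Contemp. Math. 23 (2021), 1950093.
12. D. Körnlein, Quantitative strong convergence for the hybrid steepest descent method, arXiv:1610.00517 (2016).
13. J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965), 273–299.
14. A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.
15. E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci. 11 (2015), no. 4.
16. A. Razani, M. Yazdi, A new iterative method for nonexpansive mappings in Hilbert spaces, J. Nonlinear Anal. Optim. 3 (2012), 85–92.
17. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.
18. T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342–352.
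19. M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, Nonlinear Anal. 73 (2010), 689–694.
20. H.K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279–291.
21. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: D. Butnariu, Y. Censor, S. Reich (Eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 473–504.
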